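# Unrestricted Quantifiers and a Sharp Uniqueness Threshold for Infinite Markov Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla and Domingos (2007) gave Markov logic networks (MLNs) a semantics in infinite domains. They proved that a Gibbs measure exists if existential quantifiers have finite ranges and every atom has finitely many neighbors, and that it is unique if $\sum_C(|C|-1)|w_C|<2$ over the clauses containing any one atom. This paper strengthens both theorems. We prove existence for formulas with arbitrary quantifiers over infinite domains, provided each atom occurs in finitely many ground formulas. Neighborhoods may then be infinite. For clausal MLNs, we determine exactly which lists of clause lengths and weights at an atom guarantee uniqueness, including the critical case. In particular, $\sum_C|w_C|\le e$ over the non-unit clauses suffices, whatever their lengths and signs, and the constant $e$ cannot be increased.

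## 1 Introduction

A language for reasoning about uncertain relational worlds should keep the expressiveness of first-order logic, and its knowledge bases should determine probabilities. Markov logic (Richardson & Domingos, 2006) achieves both in finite domains, by treating the groundings of weighted formulas as the features of a log-linear model. In infinite domains the weights determine only conditional distributions. We must then ask whether some measure agrees with them, and whether only one does.

Singla and Domingos (2007) addressed these questions using Gibbs measures (Georgii, 1988). Their existence theorem needs every conditional distribution to depend on finitely many atoms, which excludes a formula as simple as "Everyone has a friend." Their uniqueness theorem, an instance of the criterion of Dobrushin (1968) and Simon (1979), allows an atom a total weight below $2/(k-1)$ when clauses have length $k$. It therefore says little about long clauses.

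In this paper we remove both limitations. Quantifiers over infinite domains can be eliminated almost surely, and this yields existence whenever the sums defining the conditional distributions have finitely many terms. For uniqueness, we assign each clause an explicit cost that depends on its length and weight. The measure is unique if the costs at each atom add up to at most 1, and every list of lengths and weights with a larger total is realized by an MLN with several measures. We first review the necessary background. We then prove the existence, uniqueness and non-uniqueness theorems, and derive simple bounds on total weight from them. We end by comparing our results and methods with earlier work.

## 2 Background

### 2.1 First-Order Logic

We fix finitely many types, predicate symbols and function symbols, with constants counted as function symbols. Each type has at least one ground term. Interpretations are Herbrand: a variable ranges over the ground terms of its type, and equality is identity of terms. A type is *infinite* if it has infinitely many ground terms. Formulas may contain equations, but we reserve the words *atom* and *literal* for the other predicates. We write $\mathbf S$ for the countable set of ground atoms and $\Omega=\{0,1\}^{\mathbf S}$ for the set of worlds. Quantifiers range over countable sets, so every sentence defines a measurable subset of $\Omega$.

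A formula is *existential* if it has the form $\exists\bar y\,B$ with $B$ quantifier-free. We will use the unification theorem (Robinson, 1965): if a finite system of equations between terms is solvable, its ground solutions are exactly the ground instances of a single tuple of terms.

### 2.2 Gibbs Measures

Let $f_j:\Omega\to\{0,1\}$ be countably many measurable features with real weights $w_j$. Suppose each $f_j$ is a function of a set of atoms $\mathbf S_j$, and each atom lies in finitely many $\mathbf S_j$. For finite $\Lambda\subset\mathbf S$, define

$$\gamma_\Lambda(\mathbf x\mid\omega)\ \propto\ \exp\Big(\sum_{j:\ \mathbf S_j\cap\Lambda\ne\emptyset}w_j\,f_j(\mathbf x,\omega_{\mathbf S\setminus\Lambda})\Big),\qquad \mathbf x\in\{0,1\}^\Lambda. \tag{1}$$

A probability measure on $\Omega$ is a *Gibbs measure* for the specification $\gamma=(\gamma_\Lambda)$ if, for every $\Lambda$, its conditional distribution on $\Lambda$ given the other atoms is almost surely $\gamma_\Lambda$. The set of these measures is $\mathcal G(\gamma)$. We call $\gamma$ *local* if each feature depends on finitely many atoms. We need one standard result (Georgii, 1988, Chapter 4).

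**Fact.** *Let $\gamma$ be local, let the finite sets $\Lambda_n$ increase to $\mathbf S$, and let $\omega_n$ be any worlds. Extend $\gamma_{\Lambda_n}(\cdot\mid\omega_n)$ to $\Omega$ by using $\omega_n$ outside $\Lambda_n$. Then a subsequence converges to a member of $\mathcal G(\gamma)$ on all events involving finitely many atoms.*

## 3 Infinite MLNs

### 3.1 Definition

**Definition 1.** *An* MLN $\mathbf L$ *is a finite set of first-order formulas with real weights. Each substitution of ground terms for the free variables of a formula gives a* ground formula, *whose truth value is a feature with the weight of that formula. A ground atom* occurs *in a ground formula if it is obtained from one of the formula's atoms by substituting ground terms for bound variables. $\mathbf L$ is* occurrence-finite *if every ground atom occurs in finitely many ground formulas. In this case Equation 1 defines its specification $\gamma^{\mathbf L}$.*

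An MLN is occurrence-finite iff, in each formula, every free variable of infinite type appears in every atom. Indeed, if an atom omits such a variable, its instances occur in infinitely many groundings. If no atom does, then a ground atom and its position in the formula determine the values of all those variables. This also shows that, in an occurrence-finite MLN, the number of ground formulas per atom is *bounded*. Nothing is required of the quantified variables.

An MLN is *clausal* if its formulas are disjunctions of literals. Two atoms are *neighbors* if they occur in a common ground formula, and a clausal MLN is *locally finite* if each atom has finitely many neighbors. After conversion to clausal form, these are the MLNs for which Singla and Domingos prove existence. A grounding of a clause is determined by its sequence of atoms, so they are exactly the occurrence-finite MLNs that are clausal.

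### 3.2 Existence

It helps to see first why the usual limit argument fails. Take the single formula $\mathtt A\wedge\exists x\forall y\,\mathtt R(x,y)$ with weight $w\ne0$, where $x$ and $y$ have infinite type. If all atoms outside $\Lambda$ are true, the quantified part is true whatever happens inside. In the limit, the atoms $\mathtt R(x,y)$ are therefore independent fair coins and $\mathtt A$ has log odds $w$. But under this limit the quantified part is almost surely false, so Equation 1 requires $\mathtt A$ to have log odds 0. The limit is not a Gibbs measure. The remedy is to work out the almost sure meaning of each formula before taking limits.

**Definition 2.** *A probability measure $\mu$ is* non-null *if there is a $\delta>0$ such that every atom, conditioned on all the others, almost surely takes each value with probability at least $\delta$. Formulas $F(\bar x)$ and $G(\bar x)$ are* almost equivalent *if $F(\bar a)\Leftrightarrow G(\bar a)$ has probability 1 for every ground $\bar a$ and every non-null $\mu$.*

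There are only countably many groundings, so almost equivalence is preserved by connectives and quantifiers. Non-null measures have two properties that we will use.

- **(N1)** Given infinitely many consistent conjunctions of at most $N$ ground literals, on pairwise disjoint sets of atoms, almost surely one of them is true. Conditioning on one atom at a time shows that the first $n$ all fail with probability at most $(1-\delta^N)^n$.
- **(N2)** Flipping an atom maps null sets to null sets, because it multiplies the probability of an event by at most $1/\delta$.

**Lemma 1.** *For every formula $F(\bar x)$ there is an $N$ with the following property. For each ground $\bar a$, there is a Boolean function of at most $N$ atoms that equals $F(\bar a)$ almost surely under every non-null measure.*

*Proof.* Call a formula *determined* if it has the form

$$\exists\bar u\,\big(\bar x=\bar t(\bar u)\wedge B(\bar u)\big), \tag{2}$$

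where $B$ is quantifier-free and each variable of $\bar u$ appears in $\bar t$. The value of $\bar x$ determines that of $\bar u$, so a grounding of (2) is either false or equivalent to one grounding of $B$. It thus suffices to show that every formula is almost equivalent to a finite disjunction of determined formulas.

*Step 1: existential formulas.* By passing to disjunctive normal form, we may consider $\exists\bar y\,(E\wedge D\wedge\lambda)$, where $E$, $D$ and $\lambda$ are conjunctions of equations, disequations and literals, respectively. If $E$ is unsolvable, the formula is false. Otherwise unification rewrites it, with new $D$ and $\lambda$, as

$$\exists\bar z\,\big(\bar x=\bar t(\bar z)\wedge D(\bar z)\wedge\lambda(\bar z)\big).$$

Splitting into finitely many cases removes the variables of $\bar z$ that have finite type. For each pair $P(\bar r),\neg P(\bar r')$ in $\lambda$, add the disequation of tuples $\bar r\ne\bar r'$ to $D$. This preserves the meaning of the formula, and ensures that every solution of $D$ makes $\lambda$ consistent.

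Write $\bar z=(\bar u,\bar v)$, where $\bar u$ lists the variables that appear in $\bar t$. Write $\lambda=\lambda_0(\bar u)\wedge\lambda_1(\bar u,\bar v)$, where each literal of $\lambda_1$ contains a variable of $\bar v$. For ground $\bar c$, let $D^*(\bar c)$ mean that no disequation of $D(\bar c,\bar v)$ has syntactically identical sides, with $\bar v$ left as variables.

The condition $D^*$ is quantifier-free. To test whether two sides become identical, cancel common outer function symbols repeatedly and discard pairs $(v,v)$. The answer is no if two function symbols clash, or if a remaining pair contains a variable of $\bar v$. Otherwise the answer is the conjunction of the remaining equations, which involve only $\bar u$.

We claim that $\exists\bar v\,(D\wedge\lambda_1)$ is almost equivalent to $D^*(\bar u)$. If $D^*(\bar c)$ fails, then $D(\bar c,\bar v)$ has no solution. Suppose it holds. Two non-identical tuples of terms become identical for at most one ground value of a given variable $v$: at an outermost position where they differ, one side must be $v$ and the other must be that value. We can therefore solve $D(\bar c,\bar v)$ by choosing the variables one at a time, excluding finitely many values at each step.

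All these variables have infinite types. Hence we can choose solutions $\bar d_1,\bar d_2,\ldots$ such that no coordinate of $\bar d_n$ is a subterm of any earlier $\lambda_1(\bar c,\bar d_i)$. The conjunctions $\lambda_1(\bar c,\bar d_n)$ are consistent and have disjoint sets of atoms. By (N1), almost surely one of them holds. This proves the claim, and gives the form (2) with $B=D^*\wedge\lambda_0$.

*Step 2: the negation of (2) is equivalent to an existential formula.* By renaming repeated occurrences and adding equations to $B$, we may assume that each variable appears just once in $\bar t$. The negation says that either $\bar x$ is not an instance of $\bar t$, or $\exists\bar u\,(\bar x=\bar t(\bar u)\wedge\neg B(\bar u))$.

The first alternative holds iff some $x_i$ is not an instance of $t_i$. This is false when $t_i$ is a variable. When $t_i=\mathtt f(\bar r)$, it holds iff either $\exists\bar z\,(x_i=\mathtt g(\bar z))$ for one of the finitely many symbols $\mathtt g\ne\mathtt f$ of that type, or $x_i=\mathtt f(\bar z)$ for some $\bar z$ that is not an instance of $\bar r$. By induction on depth, this condition is existential.

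*Step 3: all formulas.* Up to logical equivalence, existential formulas are closed under $\wedge$, $\vee$ and $\exists$. By Steps 1 and 2, they are closed under negation up to almost equivalence. Hence every formula is almost equivalent to an existential one, and a last application of Step 1 completes the proof. $\square$

We call the function given by Lemma 1 the *reduct* of the ground formula.

**Theorem 1.** *Every occurrence-finite MLN $\mathbf L$ has a Gibbs measure. Moreover, replacing each ground formula by its reduct gives a local specification $\tilde\gamma$ with $\mathcal G(\tilde\gamma)=\mathcal G(\gamma^{\mathbf L})$.*

*Proof.* Let $f_j$ be a feature and $\tilde f_j$ its reduct. If an atom does not occur in $f_j$, flipping it leaves $f_j$ unchanged. It therefore leaves $\tilde f_j$ unchanged almost surely under independent fair coins, and hence everywhere, since $\tilde f_j$ depends on finitely many atoms. So $\tilde f_j$ depends only on atoms occurring in $f_j$. Thus $\tilde\gamma$ is well defined and local, and $\mathcal G(\tilde\gamma)\ne\emptyset$ by the Fact.

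The total absolute weight of the ground formulas in which an atom occurs is bounded by some $W$. Under both specifications, every single-atom conditional probability is then at least $1/(1+e^W)$. Hence any $\mu\in\mathcal G(\tilde\gamma)\cup\mathcal G(\gamma^{\mathbf L})$ is non-null. By Lemma 1 and (N2), for $\mu$-almost every $\omega$, the equalities $f_j=\tilde f_j$ hold for all $j$ at every world that differs from $\omega$ in finitely many atoms. At such $\omega$ the two specifications coincide. Therefore $\mu$ is a Gibbs measure for both. $\square$

For example, the reduct of $\forall y\,(\mathtt R(x,y)\Rightarrow\mathtt Q(x)\vee\mathtt Q(\mathtt s(x)))$ is $\mathtt Q(x)\vee\mathtt Q(\mathtt s(x))$. Singla and Domingos use $\exists!y\,\mathtt{Loves}(y,x)$, in the limit of infinite weight, to illustrate non-existence. Its reduct is the constant false, so at every finite weight it has exactly one measure.

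Theorem 1 does not cover formulas such as $\mathtt{Friends}(x,y)\wedge\mathtt{Smokes}(x)\Rightarrow\mathtt{Smokes}(y)$ over an infinite type. For these the sum in Equation 1 has infinitely many terms and can diverge, so a different semantics is needed.

### 3.3 Uniqueness

From now on $\mathbf L$ is clausal and locally finite. In each ground clause we merge repeated literals, and we discard tautologies and clauses of weight zero. The unit clauses on an atom $X$ combine into a single weight $h_X$ for $X$ being true. The letter $C$ always denotes a non-unit ground clause, with $|C|\ge2$ distinct atoms and weight $w_C$. Only finitely many pairs $(|C|,w_C)$ arise. Distances are measured in the graph of neighbors.

Dobrushin's criterion charges a clause once for each other atom in it. However, a clause affects an atom only when all its other literals are false. For this to be likely in a long clause, most of those literals must be almost certainly false, and then their probabilities hardly respond to outside influence. The next definition measures this trade-off.

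**Definition 3.** *Let $k\ge2$, $w\in\mathbb R$ and $\theta=1-e^{-w}$. Let $p$ be the root in $(0,1)$ of*

$$\psi(p)=k-1-kp+\theta p^k. \tag{3}$$

*The* influence *and the* cost *of a clause of length $k$ and weight $w$ are*

$$\kappa_k(w)=|\theta|\,p^k,\qquad \rho_k(w)=\frac{\kappa_k(w)}{1+\kappa_k(w)}.$$

The root exists and is unique, because $\theta<1$ gives $\psi(0)>0>\psi(1)$ and $\psi'<0$ on $[0,1]$. For example, $\kappa_2(w)=\tanh(|w|/4)$. We write $\theta_C,\kappa_C,\rho_C$ for the values belonging to $C$.

Let $\pi(\xi)=1/(1+e^{-\xi})$. For $\boldsymbol\xi\in[-\infty,\infty]^{k-1}$, define

$$g(\boldsymbol\xi)=\log\Big(1-\theta\prod_{j=1}^{k-1}\pi(\xi_j)\Big).$$

This function is continuous and takes values between $0$ and $-w$. Below, equal infinite coordinates are regarded as being at distance zero.

**Lemma 2.** *Let $w\ne0$, $\kappa=\kappa_k(w)$ and $\xi^*=\pi^{-1}(p)$.*

1. *On $\mathbb R^{k-1}$ we have $\|\nabla g\|_1\le\kappa$, with equality exactly at $(\xi^*,\ldots,\xi^*)$.*
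2. *If $\|\boldsymbol\xi-\boldsymbol\xi'\|_\infty\le b$, then $|g(\boldsymbol\xi)-g(\boldsymbol\xi')|\le\kappa b$.*
3. *For each $t>0$ there is an $\eta<1$ such that the bound in Part 2 improves to $\eta\kappa b$ for all $b\ge t$.*

*Proof.* Put $p_j=\pi(\xi_j)$, and let $q$ be the geometric mean of the $p_j$. By the inequality of arithmetic and geometric means,

$$\|\nabla g\|_1=\frac{|\theta|q^{k-1}\sum_j(1-p_j)}{1-\theta q^{k-1}}\ \le\ G(q):=\frac{|\theta|(k-1)q^{k-1}(1-q)}{1-\theta q^{k-1}},$$

with equality iff all the $p_j$ are equal. The logarithmic derivative

$$\frac{G'(q)}{G(q)}=\frac{k-1}{q(1-\theta q^{k-1})}-\frac1{1-q}$$

has the sign of $\psi(q)$, so $G$ has its unique maximum at $p$. There $(k-1)(1-p)=p(1-\theta p^{k-1})$, which gives $G(p)=\kappa$. This proves Part 1.

By continuity, it suffices to prove the other parts for finite vectors. Part 2 follows by integrating along the segment between them.

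For Part 3, note that $\|\nabla g\|_1$ extends continuously to all $(p_j)\in[0,1]^{k-1}$, and still has a unique maximizer there. By compactness, it is at most $(1-\varepsilon)\kappa$, for some $\varepsilon\in(0,1)$, outside the sup-norm ball of radius $t/8$ about $(\xi^*,\ldots,\xi^*)$. If $\|\boldsymbol\xi-\boldsymbol\xi'\|_\infty\le b/2$, Part 2 gives the bound $\kappa b/2$. Otherwise the segment has length greater than $t/2$, and at most half of it lies in the ball. In both cases $\eta=1-\varepsilon/2$ works. $\square$

**Theorem 2.** *Let $\mathbf L$ be a locally finite clausal MLN such that*

$$\alpha:=\sup_{X\in\mathbf S}\ \sum_{C\ni X}\rho_C\ \le\ 1. \tag{4}$$

*Then $\mathbf L$ has a unique Gibbs measure $\mu$. If $\alpha<1$, there is also a constant $K$ such that*

$$|\gamma^{\mathbf L}_\Lambda(\mathbf A=\mathbf a\mid\omega)-\mu(\mathbf A=\mathbf a)|\le K|\mathbf A|\,\alpha^n$$

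*for all $\mathbf a$ and $\omega$, whenever $\Lambda$ contains every atom within distance $n\ge1$ of the finite set $\mathbf A$.*

*Proof.* A *fragment* $R$ consists of a finite set $V$ of atoms and finitely many non-unit ground clauses. Some literals of these clauses are *frozen* to truth values, and all the others have their atoms in $V$. For the purposes of costs and distances, a clause keeps its original length and atoms. The fragment defines a distribution on $\{0,1\}^V$ proportional to

$$\exp\Big(\sum_{X\in V}h_Xx_X\Big)\prod_{C\in R}\big(1-\theta_C\mathbf 1[C\text{ is false}]\big).$$

Let $Z(R)$ be its normalizing constant and $\ell_R(X)$ the log odds of $X\in V$. Conditioning on an atom gives another fragment: freeze its literals and remove it from $V$.

*Step 1: a recursion.* We use the telescoping method of Weitz (2006), in the form developed for hypergraphs by Liu and Lu (2015). Let $C_1,\ldots,C_d$ be the clauses of $R$ in which $X$ has an unfrozen literal. Remove $X$ from $V$, reading it as true in $C_1,\ldots,C_i$ and as false in $C_{i+1},\ldots,C_d$. Let $Z_i$ be the resulting normalizing constant. Then

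$$\ell_R(X)=h_X+\sum_{i=1}^d\log(Z_i/Z_{i-1}).$$

Let $R_i$ be the fragment that defines $Z_i$, with $C_i$ deleted. One of $Z_i$ and $Z_{i-1}$, the one in which $X$ satisfies $C_i$, equals $Z(R_i)$. The other equals $Z(R_i)(1-\theta_{C_i}q_i)$, where $q_i$ is the probability under $R_i$ that the remaining literals of $C_i$ are all false.

By the chain rule, $q_i=\prod_j\pi(\xi_{ij})$, with one factor for each remaining literal. For a frozen literal, $\xi_{ij}=\pm\infty$. For an unfrozen literal on the atom $Y_{ij}$, we have $\xi_{ij}=\pm\ell_{R_{ij}}(Y_{ij})$, where $R_{ij}$ is $R_i$ conditioned on the earlier unfrozen literals being false. Writing $g_C$ for the function $g$ belonging to $C$, we obtain

$$\ell_R(X)=h_X+\sum_{i=1}^d\pm\,g_{C_i}(\boldsymbol\xi_i). \tag{5}$$

The signs in front of $g_{C_i}$ and $\ell_{R_{ij}}$ depend only on the signs of the literals.

*Step 2: contraction.* Call two fragments *$n$-close at $X$* if they have the same set $V\ni X$, the same clauses and the same frozen positions, and their frozen values agree in every clause that has an atom at distance less than $n$ from $X$. Define

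$$a_n=\sup\ (1+\kappa_C)\,|\ell_R(X)-\ell_{R'}(X)|.$$

The supremum is over all $C$, all $X\in C$, and all pairs $R,R'$ that are $n$-close at $X$ and *do not contain $C$*. (It is 0 if there are no non-unit clauses.) The total absolute weight at an atom is bounded, so $a_0<\infty$ by Equation 5.

Let $R,R'$ be any pair that is $n$-close at $X$, with $n\ge1$, and expand both by Equation 5 in the same order. The frozen coordinates of $\boldsymbol\xi_i$ and $\boldsymbol\xi'_i$ agree. The fragments $R_{ij}$ and $R'_{ij}$ are $(n-1)$-close at $Y_{ij}$, and they do not contain the clause $C_i\ni Y_{ij}$. Hence $\|\boldsymbol\xi_i-\boldsymbol\xi'_i\|_\infty\le a_{n-1}/(1+\kappa_{C_i})$, and Lemma 2 gives

$$|\ell_R(X)-\ell_{R'}(X)|\le a_{n-1}\sum_{i=1}^d\rho_{C_i}. \tag{6}$$

If the pair omits a clause $C\ni X$, the sum is at most

$$\alpha-\rho_C\le\alpha(1-\rho_C)=\frac{\alpha}{1+\kappa_C}.$$

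Thus $a_n\le\alpha a_{n-1}$.

This shows that $a_n\to0$ when $\alpha<1$. Suppose that $\alpha=1$ and $a_n$ decreases to some $a>0$. Apply Part 3 of Lemma 2 with $t=a/(1+\max_C\kappa_C)$, and take the largest $\eta$ over the finitely many lengths and weights. The right side of Equation 6 improves by the factor $\eta<1$. Then $a_n\le\eta a_{n-1}$ for all $n$, a contradiction. So $a_n\to0$ in this case too.

*Step 3: conclusion.* Let $\Lambda$ and $\mathbf A$ be as in the statement, and let $\omega,\omega'$ be two worlds. Write each of $\gamma^{\mathbf L}_\Lambda(\mathbf A=\mathbf a\mid\omega)$ and $\gamma^{\mathbf L}_\Lambda(\mathbf A=\mathbf a\mid\omega')$ as a product of $|\mathbf A|$ single-atom conditional probabilities. Corresponding factors come from fragments that are $n$-close at the atom concerned. By Equation 6 and $\pi'\le1/4$, the two products differ by at most $|\mathbf A|\alpha a_{n-1}/4$.

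Integrating $\omega'$ against any Gibbs measure $\mu$ gives

$$|\gamma^{\mathbf L}_\Lambda(\mathbf A=\mathbf a\mid\omega)-\mu(\mathbf A=\mathbf a)|\le|\mathbf A|\,\alpha\,a_{n-1}/4.$$

Since $a_n\to0$, all Gibbs measures agree on these events, and hence coincide. One exists by Theorem 1. The stated rate holds with $K=a_0/4$. $\square$

Condition 4 places no restriction on the unit weights. We may also add clauses that contain an existentially quantified variable of infinite type, as long as the MLN stays occurrence-finite. By (N1) their reducts are the constant true, so by Theorem 1 they do not affect uniqueness.

### 3.4 Non-unique MLNs

We now ask whether Condition 4 can be weakened. The only loss in Equation 6 comes from Lemma 2, which is tight at $\xi^*$. On a tree, the unit weights can be chosen to place every clause at that point simultaneously.

**Definition 4.** *The* profile *of an atom $X$ is the multiset of pairs $(|C|,w_C)$ with $C\ni X$.*

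**Theorem 3.** *Let $(k_1,w_1),\ldots,(k_m,w_m)$ satisfy $k_j\ge2$, $w_j\ne0$ and $\sum_j\rho_{k_j}(w_j)>1$. Then there is a locally finite clausal MLN in which every atom has exactly this profile, and which has more than one Gibbs measure.*

*Proof.* Let $g_j,\xi_j^*,\kappa_j,\rho_j$ be the quantities belonging to $(k_j,w_j)$. Put $\phi_j(\xi)=g_j(\xi,\ldots,\xi)$. This function is strictly monotone, and $|\phi_j'(\xi_j^*)|=\kappa_j$ by Lemma 2. Throughout, $j$ ranges over $1,\ldots,m$.

Take types $T_0,\ldots,T_m$, a single constant $\mathtt 0$ of type $T_0$, and a unary predicate $\mathtt Q_i$ on each $T_i$. For $0\le i\le m$ and $j\ne i$, take function symbols $\mathtt f_{ijl}:T_i\to T_j$ for $1\le l<k_j$, and give weight $w_j$ to the clause

$$\neg\mathtt Q_i(x)\ \vee\ \bigvee_{l=1}^{k_j-1}\neg\mathtt Q_j(\mathtt f_{ijl}(x)).$$

For $i\ge1$, give the unit clause $\mathtt Q_i(x)$ the weight

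$$h_i=\xi_i^*-\sum_{j\ne i}\phi_j(\xi_j^*),$$

and set $h_0=0$. The ground clauses form a tree rooted at $\mathtt Q_0(\mathtt 0)$. An atom of type $T_i$ is the parent in one clause for each $j\ne i$. If $i\ge1$, it is also a child in exactly one clause, which has length $k_i$ and weight $w_i$. So every atom has the required profile.

Consider the subtree below an atom of type $T_i$, with the atoms $n$ levels down held fixed. Let $L_i^n$ and $U_i^n$ be the least and greatest log odds of its top atom, over all choices of the fixed values. Then $L_i^0=-\infty$ and $U_i^0=\infty$. The subtrees of different children are disjoint, so their fixed values can be chosen independently. Since $g_j$ is monotone in the same direction in every coordinate, Equation 5 gives

$$U_i^{n+1}=h_i+\sum_{j\ne i}\max\{\phi_j(L_j^n),\phi_j(U_j^n)\}, \tag{7}$$

and the same formula with minima for $L_i^{n+1}$.

Put $v_j=1-\rho_j$, so that $\kappa_jv_j=\rho_j$. For $\varepsilon>0$, let

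$$d_j=\min_\pm|\phi_j(\xi_j^*\pm\varepsilon v_j)-\phi_j(\xi_j^*)|=\varepsilon\rho_j+o(\varepsilon).$$

By hypothesis, $\sum_{j\ne i}\rho_j>v_i$ for each $i\ge1$. We can therefore fix $\varepsilon>0$ such that $\sum_{j\ne i}d_j\ge\varepsilon v_i$ for all $i\ge1$. Equation 7, the choice of $h_i$ and induction on $n$ then yield

$$L_i^n\le\xi_i^*-\varepsilon v_i,\qquad U_i^n\ge\xi_i^*+\varepsilon v_i\qquad(i\ge1,\ n\ge0).$$

At the root it follows that $U_0^n-L_0^n\ge2\sum_jd_j>0$ for all $n\ge1$. Both numbers are at most $\sum_j|w_j|$ in absolute value, so the corresponding probabilities of $\mathtt Q_0(\mathtt 0)$ stay a fixed distance apart. Let $\Lambda_n$ consist of the atoms of depth less than $n$. Applying the Fact to the maximizing and to the minimizing boundary values gives two different Gibbs measures. $\square$

**Corollary 1.** *Let $\mathcal P$ be a set of profiles. All locally finite clausal MLNs whose atoms have profiles in $\mathcal P$ have unique measures iff every profile in $\mathcal P$ has total cost at most 1.*

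Thus any sufficient condition that checks clause lengths and weights one atom at a time is contained in Condition 4. A particular MLN may still have a unique measure beyond the threshold, because of its geometry or its unit weights.

## 4 Bounds on Total Weight

Costs are defined through a polynomial equation, so it is convenient to have a condition that is linear in the weights. Let $c_k=(1-1/k)^k$. This sequence increases from $c_2=1/4$ to the limit $1/e$.

**Lemma 3.** *The cost $\rho_k(w)$ increases with $|w|$ on each side of zero. It satisfies $\rho_k(w)\le c_k|w|$, and $\rho_k(w)/|w|\to c_k$ as $w\to0$.*

*Proof.* Let $s=\theta p^k=kp-k+1$, so that $\kappa_k(w)=|s|$. At $w=0$ we have $s=0$ and $p=p_0:=1-1/k$. Equation 3 gives

$$(1-\theta)p^k=(1-p)\sum_{j=1}^{k-1}(1-p^j),\qquad 1-\theta p^{k-1}=\frac{(k-1)(1-p)}{p}.$$

Implicit differentiation then yields

$$\frac{ds}{dw}=\frac{(1-\theta)p^k}{1-\theta p^{k-1}}=pA(p),\qquad A(p)=\frac1{k-1}\sum_{j=1}^{k-1}(1-p^j).$$

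This is positive, and at $w=0$ it equals $p_0A(p_0)=p_0^k=c_k$. The monotonicity and the limit follow.

If $s\ge0$, then $p_0\le p\le(1+s)p_0$ and $A(p)\le A(p_0)$. If $s<0$, then $p<p_0$. Since $A(p)/(1-p)$ is nondecreasing, in this case

$$A(p)\le A(p_0)\frac{1-p}{1-p_0}=A(p_0)(1+|s|).$$

In both cases $ds/dw\le c_k(1+|s|)$. Integrating from $w=0$, we obtain $\rho_k(w)\le\log(1+|s|)\le c_k|w|$. $\square$

**Corollary 2.** *A locally finite clausal MLN has a unique measure if, for every atom $X$,*

$$\sum_{C\ni X}\Big(1-\frac1{|C|}\Big)^{|C|}|w_C|\le1.$$

*In particular, it suffices that $\sum_{C\ni X}|w_C|\le e$ for every $X$. If all clauses have length at most $k$, then $e$ can be replaced by $(k/(k-1))^k$. None of these bounds can be increased.*

*Proof.* Sufficiency follows from Theorem 2 and Lemma 3. If $W>1/c_k$, then $m\rho_k(W/m)\to c_kW>1$ as $m\to\infty$. For large $m$, Theorem 3 applied to $m$ copies of $(k,W/m)$ gives a non-unique MLN with total weight $W$ at each atom. Any $W>e$ exceeds $1/c_k$ for large $k$. $\square$

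The total weight allowed at an atom compares as follows.

| Clause length | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Singla and Domingos (strict bound) | 2 | 1 | 0.5 | 0.22 | 0 |
| Corollary 2 (optimal) | 4 | 3.375 | 3.05 | 2.86 | $e$ |

When an atom lies in few clauses, Theorem 2 allows more. Suppose each atom lies in three clauses of length three and weight $w>0$. The earlier theorem requires $w<1/3$, while Condition 4 reads $\kappa_3(w)\le1/2$, that is, $w\le\log(125/17)\approx1.995$.

## 5 Related Work

To our knowledge, the theorem of Singla and Domingos (2007) has remained the most general existence result for Gibbs measures of MLNs. Later work on large domains mainly studies limits of distributions on finite domains (Koponen, 2025; Tousinejad & Koponen, 2026). The quantified MLNs of Gutiérrez-Basulto et al. (2018) also have finite domains.

Almost sure elimination of quantifiers goes back to Gaifman (1964) and Fagin (1976), and Koponen (2020) proves a version for lifted Bayesian networks. Lemma 1 is a probabilistic relative of the theory of generic predicates (Chatzidakis & Pillay, 1998), and its manipulations of terms are those of disunification (Maher, 1988; Comon & Lescanne, 1989). What we need for Theorem 1 is a single elimination that is valid for all non-null measures in the presence of function symbols.

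Clauses of length two define Ising models, and we claim no novelty for that case. With $\Delta$ clauses of weight $w$ per atom, Condition 4 becomes the known threshold $(\Delta-1)\tanh(|w|/4)\le1$ (see Lyons, 1989; Weitz, 2006; Zhang, 2008). Proving non-uniqueness from an unstable fixed point on a tree is also classical in that setting.

The work closest to Theorem 2 is that of Lu et al. (2015), who build on Liu and Lu (2015) and also prove contraction in log odds. They treat hypergraphs of degree $\Delta$ with edges of any size. Each edge carries an all-positive and an all-negative clause, with $0\le\theta\le2/(2e^{-1/2}\Delta+3)$. With one clause per edge, this allows a total weight tending to $\sqrt e$ as $\Delta$ grows. We obtain the optimal value $e$, allow arbitrary signs of literals and weights, and find the exact threshold for every profile. Their bound charges a complementary pair of clauses only once, so for such pairs it does not follow from ours.

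Smallness conditions with no dependence on the size of the interactions have long been known for lattice gases, which correspond to clauses whose literals are all negative (Gallavotti & Miracle-Solé, 1968; van Enter & Fernández, 1989). They do not locate the threshold. Tree recursions for soft clauses have been analyzed for random formulas by Montanari and Shah (2007), and for hypergraphs with a common activity and penalty by Jenssen et al. (2026). For general interactions on $k$ variables, Barvinok (2026) proves that the partition function has no zeros when the total strength at each variable is of order $k^{-1/2}$.

## 6 Conclusion

We have shown that an MLN has a Gibbs measure whenever each atom occurs in finitely many ground formulas, regardless of its quantifiers. For clausal MLNs, we have characterized the profiles that guarantee uniqueness, and found that the largest total weight that is safe for all clause lengths is $e$. Open problems include finding a semantics for atoms that occur in infinitely many ground formulas, obtaining exact costs for features other than clauses, and determining the threshold when the unit weights are prescribed.
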